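\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\nt}[1]{\langle #1\rangle}
\allowdisplaybreaks

\begin{document}

\title{Distortion Allocation in Gaussian Sensor Networks with Independent Decoding: A Sharp Threshold for Computability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a Gaussian sensor network with independent sensor noises, whose messages are decoded independently and fused linearly with no linear distortion. We ask for the largest output SNR under a weighted sum-rate constraint, over all such codes and all block lengths. The answer is governed by an explicit critical rate $r_c(s)$, which depends on the sensor SNR $s$ and vanishes exactly when $s\le1$. We prove that a stationary allocation of distortion matrices is optimal among all these codes if it gives every component of every sensor a positive rate of at least $r_c$. We then consider balanced networks, in which a white vector source is observed by scalar sensors of equal SNR and weight whose directions form a tight frame. If the rate per sensor is at least $r_c(s)$, the optimal SNR has a closed form. At every fixed positive rate below $r_c(s)$ other than $r_c(s)/2$, it is uncomputable: there is an $\epsilon>0$ such that no algorithm finds it to within $\epsilon$ dB from the list of sensor directions. The proof combines a stable converse with the known undecidability of quantum 3-coloring. As special cases, we obtain the rate region under a covariance distortion constraint when all sensors are at or below 0 dB, and the exact optimum at high rates when the observation matrices are invertible.
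\end{abstract}

\section{Introduction}
\label{sec:intro}

A wireless sensor has to quantize its measurement before the rest of the network can use it. In the simplest centralized design, the fusion center decodes each message on its own and passes the reconstructions through a linear filter, as it would for a wired array. Zahedi, \O stergaard, Jensen, Naylor and Bech \cite{zahedi} observed that the covariance matrices of the coding errors are then design parameters. They posed the problem of choosing these distortion matrices to maximize the output SNR under a weighted sum-rate constraint. They derived the Karush--Kuhn--Tucker (KKT) conditions, and solved them approximately at high rates and exactly for two scalar sensors. Global optimality at high rates was examined by simulation, and the other cases were left open. The problem is not convex: in their scalar example, the stationary point can even minimize the SNR.

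This leaves two questions. When is a stationary allocation the best that the architecture can do, if the sensors may use arbitrary, jointly designed codes? And can the optimum be found in the remaining cases? We show that one explicit rate governs both questions. Above it, stationarity implies optimality. Below it, apart from one exceptional rate, the optimum is uncomputable even for networks whose sensors differ only in their directions. We first fix the notation and describe the architecture.

\subsection{Notation}

Logarithms are natural. We write $|A|$ for the determinant, $A^+$ for the pseudo-inverse, and $\preceq$, $\prec$ for the semidefinite and definite orders. For an $m\times m$ matrix we use the normalized trace and norm
\[
\nt{A}=\frac1m\tr A,\qquad \|A\|^2=\nt{A^TA}.
\]
A \emph{projection} is a real symmetric matrix with $\Pi^2=\Pi$. Scalar functions act on symmetric matrices through their eigenvalues. Entropy is denoted by $H(\cdot)$, and for random vectors $a,b$ we put
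\[
\Sigma_{a|b}=E\big[(a-E[a|b])(a-E[a|b])^T\big].
\]
A block of $n$ samples of an $m$-dimensional signal is a vector in $\R^m\otimes\R^n$. A matrix $A$ that acts on one sample acts on the block as $A\otimes I_n$, which we also denote by $A$. Conversely, for an $mn\times mn$ matrix $K$, the \emph{time average} $\overline K$ is the mean of the $n$ diagonal $m\times m$ blocks that correspond to the $n$ time instants.

\subsection{Independent Decoding}

Sensor $i$ maps a block of its observations to a message $\phi_i$. The center reconstructs a signal from each message, filters it, and adds the results. Absorbing the filters into the decoders, we can write the output as
\begin{equation}
\label{eq:additive}
\hat x=\sum_{i=1}^N\psi_i(\phi_i).
\end{equation}
We allow arbitrary encoders and arbitrary maps $\psi_i$. In particular, the coding errors need not be Gaussian, independent of the signals, or independent of each other. As in \cite{zahedi}, we require that the output have no linear distortion. All our results concern decoders of the form (\ref{eq:additive}). If the center may instead apply any function to all the messages, one obtains the CEO problem \cite{ceo}, whose scalar Gaussian case was solved in \cite{oohama,ptr}.

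\subsection{Motivation}

The architecture (\ref{eq:additive}) lets one combine ordinary quantizers with an ordinary beamformer, and allocation problems of this kind arise in several areas. Zhang, Heusdens and Hendriks \cite{zhh} allocate rates in acoustic sensor networks by semidefinite programming. Zhou and Yu \cite{zy1,zy2} optimize the quantization noise for single-user compression in cloud radio access networks, and show that noise levels proportional to the background noise are nearly optimal at high resolution. Kipnis, Rini and Goldsmith \cite{krg} study estimation from codes designed for the observations alone. Murayama and Davis \cite{md} found, for a binary source with independent decoding, that the benefit of spreading a fixed total rate over many sensors depends on the noise level. These works fix a quantization model or a class of codes. Our bounds apply to every code of the form (\ref{eq:additive}), and thus also to the Gaussian model of \cite{zahedi}.

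The block length matters here, even for memoryless signals. At low rates, a sensor with a high SNR does best by describing a subspace of its block accurately and discarding the rest. These subspaces have to fit together. For example, the projections onto three lines at $60^\circ$ in $\R^2$ add up to $\frac32I$. Three sensors can thus cover two samples evenly, which they cannot do by each selecting one sample. We show that in the networks considered below, a code can approach the natural upper bound on the SNR only if it approximately solves a system of linear equations in projections.

The theorem $\mathrm{MIP}^*=\mathrm{RE}$ of Ji, Natarajan, Vidick, Wright and Yuen \cite{mip} makes certain problems about projections undecidable. We use its consequence for 3-coloring, due to Culf and Mastel \cite{cm} and to Harris \cite{harris}. The closest application to a Gaussian problem that we know of is \cite{gnc}, which proves that the capacity of Gaussian interference networks is uncomputable. It also passes from games to a sum of squared errors in projections. That work concerns channel coding, and we use none of its results. Here we treat a source coding problem, and we locate the exact boundary, in SNR and in rate, at which uncomputability begins.

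\subsection{Overview of the Paper}

Section \ref{sec:main} defines the problem and the critical rate, and contains the two main results. Theorem \ref{th:kkt} is a sufficient condition for a stationary allocation to be optimal in a general network. Theorem \ref{th:main} gives the dichotomy for balanced networks. Section \ref{sec:app} treats sensors at or below 0 dB, the high-rate regime, bounded block lengths, and the exceptional rate. Section \ref{sec:conc} concludes the paper. The longer proofs are in the appendices.

\section{Gaussian Sensor Networks with Independent Decoding}
\label{sec:main}

The source $x\in\R^d$ and the observations $y_i=W_i^Tx+\nu_i\in\R^{m_i}$, $i=1,\dots,N$, are zero-mean, jointly Gaussian and i.i.d.\ in time. The vectors $x,\nu_1,\dots,\nu_N$ are independent and have positive-definite covariance matrices. The matrices $W_i$ may be rectangular, and $\sum_iW_iW_i^T\succ0$. Each sensor can whiten its observation, so we assume from now on that
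\[
y_i=F_ix+\nu_i,\qquad \Sigma_{y_i}=I,\qquad T_i:=\Sigma_{\nu_i}.
\]
The \emph{SNR of sensor $i$} is the largest eigenvalue $s_i$ of $T_i^{-1}-I$, that is, its SNR in its best direction. Thus $T_i\succeq\tau_iI$, where $\tau_i=1/(1+s_i)$. We fix weights $\alpha_i>0$.

\begin{definition}
A code of length $n$ consists of measurable maps $\phi_i:\R^{m_in}\to\{1,\dots,M_i\}$ and $\psi_i:\{1,\dots,M_i\}\to\R^{dn}$ such that the error $e=\hat x-x$ of the output (\ref{eq:additive}) satisfies $\overline{E[ex^T]}=0$. Its rates are $R_i=\frac1n\log M_i$, its distortion matrix is $D=\overline{E[ee^T]}$, and its output SNR is $\tr\Sigma_x/\tr D$.
\end{definition}

\begin{definition}
The rate-distortion region $\mathcal R$ is the closure of the set of tuples $(R_1,\dots,R_N,D)$ for which some code has rates at most $R_i$ and a distortion matrix $\preceq D$. The optimal output SNR is
\[
\SNR(R)=\sup\Big\{\frac{\tr\Sigma_x}{\tr D}:\ (R_1,\dots,R_N,D)\in\mathcal R,\ \sum_i\alpha_iR_i\le R\Big\}.
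\]
\end{definition}

\subsection{Gaussian Allocations}

In the scheme of \cite{zahedi}, the center effectively receives $y_i$ plus independent Gaussian coding noise with some covariance $Q_i$. The distortion matrix of node $i$ is then $D_i=(I+Q_i^{-1})^{-1}$, and its rate is $-\frac12\log|D_i|$. We parametrize the scheme by $K_i=(T_i+Q_i)^{-1}$. Singular $K_i$ describe sensors that discard some directions.

\begin{definition}
A Gaussian allocation of length $n$ is a list of $m_in\times m_in$ matrices $0\preceq K_i\prec T_i^{-1}$ with
\[
J(K):=\sum_iF_i^TK_iF_i\succ0.
\]
Its distortion matrix is $D=\overline{J(K)^{-1}}$, and its rates are $R_i=r_i(K_i)/n$, where
\[
r_i(K)=\frac12\log\frac{|I+(I-T_i)K|}{|I-T_iK|}.
\]
We denote by $\SNR_G(R)$ the supremum of $\tr\Sigma_x/\tr D$ over the Gaussian allocations of all lengths with $\sum_i\alpha_iR_i\le R$.
\end{definition}

The optimization over allocations of length one is the problem posed in \cite{zahedi}. Longer allocations amount to the same problem with $n$ samples stacked into one vector. The next lemma is the standard achievability statement for this scheme.

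\begin{lemma}
\label{lem:ach}
The rates and the distortion matrix of a Gaussian allocation belong to $\mathcal R$. Hence $\SNR_G(R)\le\SNR(R)$.
\end{lemma}

\begin{IEEEproof}
See Appendix \ref{app:ach}.
\end{IEEEproof}

An allocation of length one with all $K_i\succ0$ is \emph{stationary} if it satisfies the KKT conditions for minimizing $\tr J(K)^{-1}$ at its weighted sum-rate, namely
\begin{equation}
\label{eq:kkt}
F_iJ(K)^{-2}F_i^T=\lambda\alpha_i\nabla r_i(K_i),\qquad i=1,\dots,N,
\end{equation}
for some $\lambda\ge0$.

\subsection{The Critical Rate}

For $q>0$ define
\begin{gather*}
\ell(q)=\int_0^1\frac{dt}{t+q}=\log\Big(1+\frac1q\Big),\qquad
\gamma(q)=\int_0^1\frac{dt}{(t+q)^2}=\frac1{q(1+q)},\\
\theta(q)=\int_0^1\frac{t\,dt}{(t+q)^2}=\ell(q)-q\gamma(q),\qquad
\mu(q)=\frac{\theta(q)}{\gamma(q)}.
\end{gather*}
A component with coding noise variance $q$ costs $\ell(q)/2$ nats. The number $\mu(q)$ is the mean of the probability density on $[0,1]$ proportional to $(t+q)^{-2}$.

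\begin{lemma}
\label{lem:mu}
We have $\mu'>0$, $\mu(0+)=0$ and $\mu(\infty)=\frac12$. Moreover, for any $\tau$,
\begin{equation}
\label{eq:slope}
\frac{d}{dq}\big[(\tau+q)\ell(q)\big]=\ell(q)-(\tau+q)\gamma(q)=\gamma(q)\big(\mu(q)-\tau\big).
\end{equation}
\end{lemma}

\begin{IEEEproof}
The derivative $\mu'(q)$ is the covariance, under the above density, of the strictly increasing functions $t$ and $-2/(t+q)$. The other claims follow from the formulas.
\end{IEEEproof}

\begin{definition}
For $s\le1$ the critical rate is $r_c(s)=0$. For $s>1$ it is $r_c(s)=\ell(q_c)/2$, where $\mu(q_c)=1/(1+s)$. Equivalently, it is the positive solution $r$ of
\[
(e^{2r}-1)^2=(1+s)\big(2re^{2r}-e^{2r}+1\big).
\]
\end{definition}

The critical rate is about $2.4$ bits at 10 dB and $4.5$ bits at 20 dB. To interpret it, note that a scalar Gaussian test channel of rate $\rho$ turns a sensor SNR $s$ into
\[
g_s(\rho)=\frac{s(e^{2\rho}-1)}{e^{2\rho}+s}.
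\]
By (\ref{eq:slope}), for $s>1$ the rate $r_c(s)$ maximizes $g_s(\rho)/\rho$, the SNR delivered per nat.

\subsection{Optimal Output SNR}

Our first result holds for vector sensors of any dimensions and SNRs.

\begin{theorem}
\label{th:kkt}
Suppose that a stationary allocation has weighted sum-rate $R$, and that the distortion matrices of the whitened observations satisfy
\begin{equation}
\label{eq:cond}
D_i\preceq e^{-2r_c(s_i)}I,\qquad i=1,\dots,N.
\end{equation}
Then its output SNR equals $\SNR(R)$.
\end{theorem}

The second result shows what happens when (\ref{eq:cond}) fails. We state it for networks in which the uniform allocation is stationary at every rate.

\begin{definition}
A network is balanced, with SNR $s$ and redundancy $k$, if $\Sigma_x=I_d$, the weights are $\alpha_i=1/N$, and the sensors are scalar with
\[
F_i=\sqrt{1-\tau}\,w_i^T,\qquad T_i=\tau=\frac1{1+s},\qquad w_i^Tw_i=1,\qquad\sum_{i=1}^Nw_iw_i^T=kI_d.
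\]
\end{definition}

In a balanced network $N=kd$, and the weighted sum-rate is the average rate per sensor, which we denote by $\rho$. Such a network is presented to an algorithm as a list of integer vectors proportional to the $w_i$.

\begin{theorem}
\label{th:main}
Fix real numbers $s>0$ and $\rho>0$, and let $r_c=r_c(s)$.
\begin{enumerate}
\item If $\rho\ge r_c$, every balanced network with SNR $s$ and redundancy $k$ has
\[
\SNR(\rho)=\SNR_G(\rho)=k\,g_s(\rho).
\]
\item If $\rho<r_c$ and $\rho\ne r_c/2$, there are an integer $k$ and a number $\delta>0$, depending only on $s$ and $\rho$, with the following property. Put
\begin{equation}
\label{eq:star}
S^*=k\,\frac{\rho}{r_c}\,g_s(r_c).
\end{equation}
No algorithm, given a balanced network with SNR $s$ and redundancy $k$, distinguishes the two cases
\[
\SNR_G(\rho)=\SNR(\rho)=S^*\qquad\text{and}\qquad\SNR_G(\rho)\le\SNR(\rho)\le(1-\delta)S^*,
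\]
under the promise that one of them holds. This remains true if every $w_i$ is proportional to a vector with entries in $\{0,1,-1\}$.
\end{enumerate}
\end{theorem}

In particular, in the second case there is an $\epsilon>0$ such that neither $\SNR(\rho)$ nor $\SNR_G(\rho)$ can be computed to within $\epsilon$ dB. We derive two bounds on arbitrary codes in Section \ref{sec:bounds}, and prove the theorems in Sections \ref{sec:above} and \ref{sec:below}.

\subsection{Lower Bounds on the Distortion and the Rates}
\label{sec:bounds}

We first attach to an arbitrary code matrices that play the role of a Gaussian allocation. In this subsection, $x$ and $y_i$ denote whole blocks.

\begin{lemma}
\label{lem:gm}
For every code with distortion matrix $D$, there are matrices $0\preceq K_i\prec T_i^{-1}$ and zero-mean functions $z_i\in\R^{m_in}$ of the respective messages such that
\begin{equation}
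\label{eq:z}
E[z_iy_i^T]=\Sigma_{z_i|x}=K_i.
\end{equation}
Moreover, $D\succ0$ and
\begin{equation}
\label{eq:gm}
(\Sigma_x^{-1}+D^{-1})^{-1}\succeq\overline{\big(\Sigma_x^{-1}+J(K)\big)^{-1}},\qquad D^{-1}\preceq J(\overline K).
\end{equation}
\end{lemma}

\begin{IEEEproof}
See Appendix \ref{app:gm}.
\end{IEEEproof}

The next lemma bounds the entropy of a quantizer by its sensitivity to noise. Its proof uses the I-MMSE relation \cite{gsv} with a suboptimal estimator, in the spirit of the variational formulas for Gaussian entropy in \cite{lehec}.

\begin{lemma}
\label{lem:ent}
Let $y$ be a standard Gaussian vector, and let $f$ be a zero-mean function of $y$, of the same dimension, with finitely many values. Let $A=E[fy^T]$, let $C_l$ be the covariance of the degree-$l$ part of the Hermite expansion of $f$, and put
\[
U(t)=\sum_{l\ge2}\big(1-(1-t)^l\big)C_l.
\]
For every continuous family of symmetric matrices $B(t)$, $0\le t\le1$,
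\begin{equation}
\label{eq:ent}
2H(f)\ge\int_0^1\tr\Big[2B(t)A-B(t)^2\big(tAA^T+U(t)\big)\Big]dt.
\end{equation}
If $y$ is observed by a sensor with noise covariance $T\succeq\tau I$, then
\begin{equation}
\label{eq:U}
U(\tau)\preceq\Sigma_{f|x}-ATA^T,
\end{equation}
with equality when $T=\tau I$.
\end{lemma}

\begin{IEEEproof}
See Appendix \ref{app:ent}.
\end{IEEEproof}

\subsection{Above the Critical Rate}
\label{sec:above}

The function $r_i$ need not be convex. Nevertheless, its tangent plane at a point satisfying (\ref{eq:cond}) bounds the rate of every code.

\begin{lemma}
\label{lem:tan}
Let $K^\circ=(T_i+Q)^{-1}$, where $Q\succ0$ is $m_i\times m_i$ and every eigenvalue $q$ of $Q$ satisfies $\ell(q)\ge2r_c(s_i)$. For every code, the matrix $K_i$ of Lemma \ref{lem:gm} satisfies
\[
R_i\ge r_i(K^\circ)+\tr\big[\nabla r_i(K^\circ)(\overline{K_i}-K^\circ)\big].
\]
\end{lemma}

\begin{IEEEproof}
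See Appendix \ref{app:tan}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:kkt}]
Let $K_i^\circ$ be the stationary allocation and $J^\circ=J(K^\circ)$. The eigenvalues of $D_i$ are the numbers $e^{-\ell(q)}$, where $q$ is an eigenvalue of $Q_i$, so Lemma \ref{lem:tan} applies. For any code,
\begin{align*}
\tr D&\ge\tr J(\overline K)^{-1}\\
&\ge\tr(J^\circ)^{-1}-\sum_i\tr\big[F_i(J^\circ)^{-2}F_i^T(\overline{K_i}-K_i^\circ)\big]\\
&\ge\tr(J^\circ)^{-1}-\lambda\Big(\sum_i\alpha_iR_i-R\Big).
\end{align*}
The first line follows from (\ref{eq:gm}), the second from the convexity of $\tr J^{-1}$, and the third from (\ref{eq:kkt}) and Lemma \ref{lem:tan}. The inequality extends to $\mathcal R$ by continuity. Lemma \ref{lem:ach} gives achievability.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:main}, part 1]
Give every sensor the rate $\rho$. Then $J=kg_s(\rho)I$, so neither side of (\ref{eq:kkt}) depends on $i$, and the allocation is stationary. Since $D_i=e^{-2\rho}$, Theorem \ref{th:kkt} applies.
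\end{IEEEproof}

\subsection{Below the Critical Rate}
\label{sec:below}

Consider a balanced network with $s>1$ and $0<\rho<r_c$, and put
\[
\kappa=\frac1{\tau+q_c},\qquad\beta=(1-\tau)\kappa=g_s(r_c),\qquad p=\frac\rho{r_c},\qquad a=pk.
\]
Thus $S^*=\beta a$ in (\ref{eq:star}). We write $r$ for the common rate function $r_i$, so that $r(\kappa)=r_c$. The letters $c$ and $C$ denote positive constants that depend only on $s$, $\rho$ and $k$, and may change from line to line.

The following stability statement says that a sensor can use its rate efficiently only if its matrix $K_i$ is close to $\kappa$ times a projection.

\begin{lemma}
\label{lem:stab}
Let $K_i$ be the matrix attached to a code by Lemma \ref{lem:gm}, or a matrix of a Gaussian allocation, and let $X_i=K_i/\kappa$. There is a projection $\Pi_i$ of the same size such that
\[
R_i\ge r_c\nt{X_i}+c\|X_i-\Pi_i\|^2.
\]
\end{lemma}

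\begin{IEEEproof}
See Appendix \ref{app:stab}.
\end{IEEEproof}

We measure how well such projections can fit together by the \emph{defects}
\begin{equation}
\label{eq:defect}
\Delta_n=\min_{\Pi_1,\dots,\Pi_N}\Big\|\sum_iw_iw_i^T\otimes\Pi_i-aI\Big\|^2,\qquad\Delta=\inf_n\Delta_n,
\end{equation}
where the minimum is over $n\times n$ projections.

\begin{lemma}
\label{lem:defect}
If a code or a Gaussian allocation of length $n$ has output SNR $S$ and average rate at most $\rho+\varepsilon$, where $\varepsilon\ge0$, then
\begin{equation}
\label{eq:gap}
\frac1{1+S}\ge\frac1{1+S^*}+c\Delta_n-C\varepsilon.
\end{equation}
If $\Delta=0$, then $\SNR_G(\rho)=\SNR(\rho)=S^*$.
\end{lemma}

\begin{IEEEproof}
See Appendix \ref{app:defect}.
\end{IEEEproof}

It remains to show that $\Delta$ cannot be approximated. Let $\mathcal G$ be a loopless graph with a nonempty edge list $\mathcal E$, in which repeated edges are allowed. Define
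\[
\omega_n(\mathcal G)=\min\frac1{|\mathcal E|}\sum_{uv\in\mathcal E}\sum_{j=1}^3\nt{P_{u,j}P_{v,j}},\qquad\omega(\mathcal G)=\inf_n\omega_n(\mathcal G),
\]
where the minimum is over $n\times n$ projections with $P_{u,1}+P_{u,2}+P_{u,3}=I$ at every vertex $u$. Thus $\omega_1$ is the least fraction of monochromatic edges in a 3-coloring. We use the following known result.

\begin{lemma}[{\cite[Theorem 6.4]{harris}, \cite{cm}}]
\label{lem:color}
There is a constant $\omega_0>0$ such that no algorithm, given $\mathcal G$, distinguishes $\omega(\mathcal G)=0$ from $\omega(\mathcal G)\ge\omega_0$, under the promise that one of them holds.
\end{lemma}

In \cite{harris}, the quantity $|\mathcal E|(1-\omega)$ is called the non-commutative Max-3-Cut, and complex matrices are allowed. Replacing each complex entry by its real $2\times2$ block shows that this does not change $\omega$.

\begin{lemma}
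\label{lem:red}
Let $p\in(0,1)$, $p\ne\frac12$. There are an integer $k$ and a polynomial-time map from graphs $\mathcal G$ to balanced networks of redundancy $k$, with directions proportional to $\{0,1,-1\}$-vectors, such that:
\begin{enumerate}
\item if $\omega(\mathcal G)=0$, then $\Delta=0$;
\item $\omega_n(\mathcal G)\le C\Delta_n^{1/4}$ for every $n$;
\item if $p$ is rational and $\omega_1(\mathcal G)=0$, then $\Delta_1=0$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
See Appendix \ref{app:red}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:main}, part 2]
Apply Lemma \ref{lem:red} with $p=\rho/r_c$. If $\omega(\mathcal G)=0$, then $\Delta=0$, and both optimal SNRs equal $S^*$ by Lemma \ref{lem:defect}. If $\omega(\mathcal G)\ge\omega_0$, then $\Delta\ge\Delta_0:=(\omega_0/C)^4$. Letting $\varepsilon\to0$ in (\ref{eq:gap}) gives
\[
\frac1{1+\SNR(\rho)}\ge\frac1{1+S^*}+c\Delta_0.
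\]
Hence $\SNR(\rho)\le(1-\delta)S^*$ for some $\delta>0$ that does not depend on $\mathcal G$. An algorithm that distinguished the two cases would contradict Lemma \ref{lem:color}.
\end{IEEEproof}

\section{Applications and Special Cases}
\label{sec:app}

\subsection{Sensors at or Below 0 dB}

When all critical rates vanish, the whole region under a covariance distortion constraint is described by a convex program. By Theorem \ref{th:main}, no computable description is possible if the bound on the SNRs is raised to any number greater than one.

\begin{proposition}
\label{prop:low}
Suppose that $s_i\le1$ for all $i$. Then each $r_i$ is convex, and $(R_1,\dots,R_N,D)\in\mathcal R$ if and only if $D\succ0$ and there are $m_i\times m_i$ matrices $0\preceq K_i\prec T_i^{-1}$ with
\[
R_i\ge r_i(K_i)\quad(i=1,\dots,N),\qquad D^{-1}\preceq\sum_iF_i^TK_iF_i.
\]
\end{proposition}

\begin{IEEEproof}
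Achievability is Lemma \ref{lem:ach}. Given a code, apply Lemma \ref{lem:tan} with $K^\circ=\overline{K_i}+\varepsilon I$ and let $\varepsilon\to0$. Since $r_i$ is smooth near $\overline{K_i}$, we get $R_i\ge r_i(\overline{K_i})$, and (\ref{eq:gm}) gives the other condition. The stated set is closed, because the sublevel sets of $r_i$ are compact.

For convexity, drop the index and put $Y=T^{1/2}KT^{1/2}$ and $V=T^{-1}-I\preceq I$. Then $2r=\log|I+VY|-\log|I-Y|$. Its second derivative in a symmetric direction $Z$ is $\tr(PZPZ)-\tr(P'ZP'Z)$, where
\[
P=(I-Y)^{-1}\succeq I,\qquad 0\preceq P'=V^{1/2}(I+V^{1/2}YV^{1/2})^{-1}V^{1/2}\preceq I.
\]
The first trace is at least $\tr Z^2$, and the second is at most $\tr Z^2$.
\end{IEEEproof}

\subsection{High-Rate Regime}

The high-rate analysis of \cite{zahedi} assumes invertible observation matrices. In that setting their optimization problem gives the exact operational optimum at all sufficiently large finite rates.

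\begin{proposition}
Suppose that every $W_i$ is square and invertible. There is a finite $R_0$, depending on the network, such that for $R\ge R_0$ the best allocation of length one is stationary and attains $\SNR(R)$.
\end{proposition}

\begin{IEEEproof}
A best allocation of length one exists by compactness. As $R\to\infty$, its value $\tr J(K)^{-1}$ tends to $\tr(\sum_iF_i^TT_i^{-1}F_i)^{-1}$. Every limit point therefore satisfies $\sum_iF_i^T(T_i^{-1}-K_i)F_i=0$. The terms are positive semidefinite and the $F_i$ are invertible, so $K_i\to T_i^{-1}$ and $D_i\to0$. For large $R$ we thus have $K_i\succ0$ and (\ref{eq:cond}). The rate constraint is active, since increasing a $K_i$ lowers the distortion, and its gradient is nonzero by (\ref{eq:grad}) below. Hence (\ref{eq:kkt}) holds, and Theorem \ref{th:kkt} applies.
\end{IEEEproof}

\subsection{Bounded Block Lengths}

The reduction also has consequences for allocations of finite length.

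\begin{proposition}
Fix $s>1$ and $0<\rho<r_c(s)$ with $\rho\ne r_c(s)/2$. There is a $\delta'>0$ such that the following hold for balanced networks with SNR $s$ and average rate at most $\rho$.
\begin{enumerate}
\item No computable function of the network bounds the length that a Gaussian allocation needs to reach $(1-\delta')\SNR_G(\rho)$.
\item If $\rho/r_c(s)$ is rational, it is NP-hard to approximate the best output SNR of an allocation of length one to within a factor $1-\delta'$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
Use the networks of Lemma \ref{lem:red} and the constant $\Delta_0$ from the proof of Theorem \ref{th:main}. Suppose that a computable bound $n_0$ exists. If $\omega=0$ and $\delta'$ is small, (\ref{eq:gap}) gives $\Delta_n\le\Delta_0/2$ for some $n\le n_0$. If $\omega\ge\omega_0$, then $\Delta_n\ge\Delta_0$ for all $n$. Each $\Delta_n$ can be computed to within $\Delta_0/8$ by a finite search, with $a$ replaced by a fixed nearby rational. This contradicts Lemma \ref{lem:color}.

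For the second claim, it is NP-hard to distinguish $\omega_1=0$ from $\omega_1\ge\omega_0'$, for some constant $\omega_0'>0$ \cite{petrank}. In the first case $\Delta_1=0$, and the allocation $K_i=\kappa\Pi_i$ has average rate $\rho$ and SNR $S^*$. In the second case $\Delta_1$ is bounded below by a positive constant, and (\ref{eq:gap}) applies with $n=1$.
\end{IEEEproof}

\subsection{Half the Critical Rate}

The rate $r_c/2$ has to be excluded from the second part of Theorem \ref{th:main}. The reason is Tsirelson's construction \cite{tsirelson}.

\begin{proposition}
For $s>1$ and $\rho=r_c(s)/2$, it is decidable whether a balanced network has $\SNR(\rho)=S^*$.
\end{proposition}

\begin{IEEEproof}
By Lemma \ref{lem:defect}, equality holds if and only if $\Delta=0$. Put $Z_i=2\Pi_i-I$. Since $a=k/2$, the squared norm in (\ref{eq:defect}) equals
\[
\frac1{4d}\sum_{i,j}(w_i^Tw_j)^2\nt{Z_iZ_j}.
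\]
The matrix with entries $\nt{Z_iZ_j}$ is a Gram matrix of unit vectors. Every such Gram matrix occurs: use the vectors as coefficients in linear combinations of anticommuting symmetric involutions. Hence $\Delta$ is the minimum of a semidefinite program with rational data. Whether it is zero is decidable by quantifier elimination over the reals.
\end{IEEEproof}

\section{Conclusions and Discussion}
\label{sec:conc}

We studied the distortion allocation problem of \cite{zahedi} over all codes with independent decoding and linear fusion. A stationary allocation that keeps every component at or above the critical rate is optimal. For balanced networks this condition is sharp, since at every smaller positive rate except $r_c/2$ the optimal SNR cannot be computed to arbitrary accuracy. Such rates exist as soon as the sensor SNR exceeds 0 dB. There is thus no general algorithmic solution of the allocation problem when the block length is free.

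The hard networks have a fixed ratio $N/d$ but unbounded size, and we have not tried to make the gap $\delta$ large. We do not know whether the value of the optimal SNR is computable at $\rho=r_c/2$, or whether $\SNR_G=\SNR$ for every network. Our results make no claim about joint decoding.

\appendices

\section{Proof of Lemma \ref{lem:ach}}
\label{app:ach}

Treat a block of length $n$ as one symbol. Let $u_i$ be $K_iy_i$ plus independent Gaussian noise with covariance $K_i-K_iT_iK_i$. Then $E[u_i|x]=K_iF_ix$ and $\Sigma_{u_i|x}=K_i$. Computing determinants on the range of $K_i$ gives $I(y_i;u_i)=r_i(K_i)$. The estimate $J(K)^{-1}\sum_iF_i^Tu_i$ has an error that is independent of $x$, with covariance $J(K)^{-1}$.

Take $L$ independent symbols. By the strong functional representation lemma \cite{sfrl}, there is a variable $\sigma_i$, independent of $y_i^L$, such that $u_i^L$ is a function of $(y_i^L,\sigma_i)$ and
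\[
H(u_i^L|\sigma_i)\le Lr_i(K_i)+O(\log L).
\]
Choose the $\sigma_i$ independent of each other and of all signals. For a given value of $(\sigma_1,\dots,\sigma_N)$, list the $N$ entropies and all second moments of $(x^L,u_1^L,\dots,u_N^L)$. The mean of this integrable finite-dimensional vector is a convex combination of finitely many of its values. We may therefore replace the $\sigma_i$ by time sharing among finitely many deterministic quantizers.

Repeat each quantizer many times, index its typical output sequences, and decode atypical sequences to zero. The rates approach the entropies, and the time-averaged second moments converge by uniform integrability. In particular, $\overline{E[\hat xx^T]}\Sigma_x^{-1}$ tends to $I$. Multiplying all decoders by its inverse removes the linear distortion exactly and does not change the limiting distortion matrix. Letting $L\to\infty$ completes the proof.

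\section{Proof of Lemma \ref{lem:gm}}
\label{app:gm}

Consider one sensor and a zero-mean, finite-valued function $f$ of its block $y$. Let $A=E[fy^T]$. The vector $f-Ay$ is a function of $y$ that is uncorrelated with $y$. Since $E[x|y]$ and $E[\nu|y]$ are linear in $y$, it is also uncorrelated with $x$ and $\nu$. Hence
\begin{equation}
\label{eq:split}
E[fx^T]=AF\Sigma_x,\qquad\Sigma_{f|x}=ATA^T+\Sigma_{f-Ay|x}.
\end{equation}

Let $f_i$ be $\psi_i(\phi_i(y_i))$ minus its mean, and put $A_i=E[f_iy_i^T]$ and $V_i=\Sigma_{f_i|x}$. By (\ref{eq:split}), the range of $A_i$ lies in that of $V_i$. Define
\[
z_i=A_i^TV_i^+f_i,\qquad K_i=A_i^TV_i^+A_i.
\]
Then (\ref{eq:z}) holds. Applying (\ref{eq:split}) to $z_i$ gives $K_i-K_iT_iK_i=\Sigma_{z_i-K_iy_i|x}$. If $K_iv\ne0$, then given $x$, the variable $v^T(z_i-K_iy_i)$ is the difference of a finite-valued variable and a nondegenerate Gaussian variable, so it is not constant. Thus $v^TK_iv>v^TK_iT_iK_iv$. Every nonzero eigenvalue $b$ of $T_i^{1/2}K_iT_i^{1/2}$ therefore satisfies $b>b^2$, which proves $K_i\prec T_i^{-1}$.

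Let $G$ be any $d\times d$ matrix and $L=\sum_iA_iF_i$. The $f_i$ are conditionally independent given $x$, and the linear regression of $x-GE[\hat x|x]$ on $x$ is $(I-GL)x$. Therefore
\[
E[(x-G\hat x)(x-G\hat x)^T]\succeq(I-GL)\Sigma_x(I-GL)^T+G\Big(\sum_iV_i\Big)G^T.
\]
The right side is the error covariance of a linear estimate of $x$ from observations $A_iF_ix$ in independent Gaussian noises with covariances $V_i$. It therefore dominates the minimum error covariance of that model, which is $(\Sigma_x^{-1}+J(K))^{-1}$.

Take $G=\Sigma_x(\Sigma_x+D)^{-1}$. Since $\overline{E[ex^T]}=0$, the time average of the left side is $\Sigma_x(\Sigma_x+D)^{-1}D$. It dominates a positive-definite matrix, so $D$ is invertible, and it equals $(\Sigma_x^{-1}+D^{-1})^{-1}$. This is the first inequality in (\ref{eq:gm}). The second follows from $\overline{Y^{-1}}\succeq(\overline Y)^{-1}$ for $Y\succ0$, together with $\overline{J(K)}=J(\overline K)$.

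\section{Proof of Lemma \ref{lem:ent}}
\label{app:ent}

Let $y_t=\sqrt{1-t}\,y+\sqrt t\,y'$, where $y'$ is an independent copy of $y$. This is a Gaussian channel with SNR $(1-t)/t$. Applying the I-MMSE relation \cite{gsv} with and without conditioning on $f$, we get for $0<\varepsilon<1$
\begin{align}
2H(f)\ge2I(f;y_\varepsilon)&=2I(y;y_\varepsilon)-2I(y;y_\varepsilon|f)\nonumber\\
&=\int_\varepsilon^1\tr\big(\Sigma_{y|y_t}-\Sigma_{y|y_t,f}\big)\frac{dt}{t^2}.
\label{eq:immse}
\end{align}
The residual $y-E[y|y_t]=ty-\sqrt{t(1-t)}\,y'$ is independent of $y_t$. With $\zeta=f-E[f|y_t]$, it follows that
\[
E\big[\zeta(y-E[y|y_t])^T\big]=tA.
\]
By Mehler's formula, conditioning on $y_t$ multiplies the degree-$l$ Hermite coefficients by $(1-t)^{l/2}$. Thus $E[\zeta\zeta^T]=tAA^T+U(t)$. The estimate $E[y|y_t]+tB(t)\zeta$ is a function of $(y_t,f)$, and evaluating its error gives
\[
\tr\big(\Sigma_{y|y_t}-\Sigma_{y|y_t,f}\big)\ge t^2\tr\big[2B(t)A-B(t)^2(tAA^T+U(t))\big].
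\]
Substituting in (\ref{eq:immse}) and letting $\varepsilon\to0$ proves (\ref{eq:ent}).

For (\ref{eq:U}), split the sensor noise into independent Gaussian parts $\nu=\nu'+\nu''$, where $\nu''$ has covariance $\tau I$. The pair $(y,y-\nu'')$ has the law of $(y,\sqrt{1-\tau}\,y_\tau)$, and the law of $y$ given $(x,\nu')$ depends only on $y-\nu''$. Hence
\[
\Sigma_{f-Ay|x}\succeq\Sigma_{f-Ay|x,\nu'}=U(\tau),
\]
with equality if $\nu'=0$. Now use (\ref{eq:split}).

\section{Proof of Lemma \ref{lem:tan}}
\label{app:tan}

Drop the index $i$, and put $L=\ell(Q)$, $\Gamma=\gamma(Q)$ and $\Theta=\theta(Q)=L-Q\Gamma$. Differentiating $r=\frac12\log|I+Q^{-1}|$ through $Q=K^{-1}-T$ gives
\begin{equation}
\label{eq:grad}
2r(K^\circ)=\tr L,\qquad G:=2\nabla r(K^\circ)=(T+Q)\Gamma(T+Q).
\end{equation}
By Lemma \ref{lem:mu}, the hypothesis says that $\mu(q)\le\tau$ for every eigenvalue $q$ of $Q$. In particular $\Theta\preceq\tau\Gamma$. From here on, all matrices act on blocks.

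Apply Lemma \ref{lem:ent} to $f=(T+Q)z$ with $B(t)=(tI+Q)^{-1}$. By (\ref{eq:z}),
\[
A=(T+Q)K,\qquad\tr(\Gamma\Sigma_{f|x})=\tr(GK).
\]
Let $v$ be a unit eigenvector of $Q$ with eigenvalue $q$. The function $v^TU(t)v$ is concave and nondecreasing, so Jensen's inequality gives
\[
\int_0^1\frac{v^TU(t)v}{(t+q)^2}\,dt\le\gamma(q)\,v^TU(\mu(q))v\le\gamma(q)\,v^TU(\tau)v.
\]
Summing over an eigenbasis, and using (\ref{eq:U}) and $H(f)\le nR$, we obtain
\begin{equation}
\label{eq:pre}
2nR\ge2\tr(LA)-\tr(GK)+\Phi(A,A),
\end{equation}
where
\[
\Phi(A,A')=\tr(\Gamma ATA'^T)-\tr(\Theta AA'^T).
\]
This symmetric bilinear form is positive semidefinite, because $T\succeq\tau I$ and $\tau\Gamma\succeq\Theta$. Therefore
\[
\Phi(A,A)\ge2\Phi(A,I)-\Phi(I,I)=2\tr\big[(T\Gamma-\Theta)A\big]-\tr(T\Gamma)+\tr\Theta.
\]
Substituting in (\ref{eq:pre}) and using $\Theta=L-Q\Gamma$ yields
\begin{align*}
2nR&\ge2\tr\big[(T+Q)\Gamma A\big]-\tr(GK)+\tr L-\tr\big[(T+Q)\Gamma\big]\\
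&=\tr L+\tr(GK)-\tr(GK^\circ).
\end{align*}
Dividing by $2n$ proves the lemma.

\section{Proof of Lemma \ref{lem:stab}}
\label{app:stab}

Drop the index $i$. For $0\le\xi<1/(\kappa\tau)$, let $\varphi(\xi)=r(\kappa\xi)-r_c\xi$. For $\xi>0$, the substitution $q=1/(\kappa\xi)-\tau$ gives
\[
\varphi(\xi)=\frac{\kappa\xi}2\big[(\tau+q)\ell(q)-(\tau+q_c)\ell(q_c)\big].
\]
By Lemma \ref{lem:mu}, the bracket decreases strictly for $q<q_c$ and increases strictly for $q>q_c$. At $q=q_c$, which corresponds to $\xi=1$, it vanishes and has a positive second derivative. Since the range of $\xi$ is bounded, it follows that $\varphi(\xi)\ge c\min\{\xi^2,(1-\xi)^2\}$. Let $\Pi$ be obtained by rounding the eigenvalues of $X$ to $\{0,1\}$. Then
\begin{equation}
\label{eq:phi}
\frac1nr(K)=r_c\nt X+\nt{\varphi(X)}\ge r_c\nt X+c\|X-\Pi\|^2.
\end{equation}
This proves the lemma for Gaussian allocations.

For a code, we apply Lemma \ref{lem:ent} twice to $f=z$. Here $A=K$, and equality in (\ref{eq:U}) gives $U(\tau)=K-\tau K^2$. Put
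\[
\eta=\tr\big(U(1)-U(\tau)\big)=\sum_{l\ge2}(1-\tau)^l\tr C_l.
\]
This is the energy of the nonlinear part of $E[z|x]$. The first application is strong when $\eta$ is large, and the second when it is small.

First take $B(t)=(\tau+q_c)(t+q_c)^{-1}I$. Let $t$ be random, with density proportional to $(t+q_c)^{-2}$ on $[0,1]$. Its mean is $\tau$. Let $\sigma=\operatorname{Var}(t)/(1-\tau)^2>0$. For $l\ge2$,
\[
E(1-t)^l\ge\big(E(1-t)^2\big)^{l/2}\ge(1+\sigma)(1-\tau)^l.
\]
Hence $E\tr(tK^2+U(t))\le\tr K-\sigma\eta$. By (\ref{eq:slope}), $(\tau+q_c)\gamma(q_c)=\ell(q_c)=2r_c$. Inequality (\ref{eq:ent}) thus becomes
\begin{equation}
\label{eq:first}
2nR\ge\frac{4r_c}\kappa\tr K-\frac{2r_c}\kappa(\tr K-\sigma\eta)=2r_c\tr X+c_1\eta,
\end{equation}
where $c_1=2r_c\sigma/\kappa$.

Next take $B(t)=(I+(t-\tau)K)^{-1}$, which is continuous on $[0,1]$ because $\tau K\prec I$. We have $tK^2+U(\tau)=KB(t)^{-1}$, so the integrand of (\ref{eq:ent}) equals
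\[
\tr\big(KB(t)\big)-\tr\big[B(t)^2(U(t)-U(\tau))\big].
\]
The last trace is nonpositive for $t\le\tau$. For $t\ge\tau$ it is at most $\eta$, since then $0\prec B(t)\preceq I$. Integrating gives
\begin{equation}
\label{eq:second}
2nR\ge\log\frac{|I+(1-\tau)K|}{|I-\tau K|}-\eta=2r(K)-\eta.
\end{equation}
Adding $c_1$ times (\ref{eq:second}) to (\ref{eq:first}) eliminates $\eta$:
\[
(1+c_1)R\ge r_c\nt X+c_1\frac{r(K)}n.
\]
The lemma now follows from (\ref{eq:phi}).

\section{Proof of Lemma \ref{lem:defect}}
\label{app:defect}

Take $X_i$ and $\Pi_i$ from Lemma \ref{lem:stab}, and put
\[
P=\sum_iw_iw_i^T\otimes X_i,\qquad u=\frac1d\sum_i\|X_i-\Pi_i\|^2.
\]
Then $J(K)=\beta P$ and $0\preceq\beta P\preceq ksI$. Summing Lemma \ref{lem:stab} over $i$ and dividing by $dr_c$ gives
\begin{equation}
\label{eq:trace}
\nt P\le a-cu+C\varepsilon.
\end{equation}

For a code we have $S=1/\nt D$. The concavity of $\xi/(1+\xi)$ and (\ref{eq:gm}) give
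\begin{equation}
\label{eq:mmse}
\frac1{1+S}\ge\nt{(I+D^{-1})^{-1}}\ge\nt{(I+\beta P)^{-1}}.
\end{equation}
For a Gaussian allocation we have $S=1/\nt{(\beta P)^{-1}}$, and the same concavity gives the inequality between the two ends of (\ref{eq:mmse}). Now apply the identity
\[
\frac1{1+\beta\xi}=\frac1{1+\beta a}-\frac{\beta(\xi-a)}{(1+\beta a)^2}+\frac{\beta^2(\xi-a)^2}{(1+\beta a)^2(1+\beta\xi)}
\]
to the eigenvalues of $P$. With (\ref{eq:trace}), it gives
\[
\frac1{1+S}\ge\frac1{1+S^*}+c\big(u+\|P-aI\|^2\big)-C\varepsilon.
\]
Let $Y_i=X_i-\Pi_i$. Since $\sum_j(w_i^Tw_j)^2=k$ and $2\nt{Y_iY_j}\le\|Y_i\|^2+\|Y_j\|^2$,
\[
\Big\|\sum_iw_iw_i^T\otimes Y_i\Big\|^2=\frac1d\sum_{i,j}(w_i^Tw_j)^2\nt{Y_iY_j}\le ku.
\]
Hence $\Delta_n\le2\|P-aI\|^2+2ku$, which proves (\ref{eq:gap}). In particular, $\SNR(\rho)\le S^*$.

Now suppose that $\Delta=0$. Take a sequence of families of projections along which $P'=\sum_iw_iw_i^T\otimes\Pi_i$ satisfies $\|P'-aI\|\to0$. Fix $0<\xi_0<\xi_1<1$ with
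\[
p\,r(\kappa\xi_1)+(1-p)\,r(\kappa\xi_0)<\rho.
\]
For any $\xi_1$, this holds when $\xi_0$ is small enough. Let $K_i=\kappa(\xi_1\Pi_i+\xi_0(I-\Pi_i))$. Since $\frac1N\sum_i\nt{\Pi_i}=\nt{P'}/k\to p$, the average rate is eventually below $\rho$. Also,
\[
J(K)=\beta\big((\xi_1-\xi_0)P'+\xi_0kI\big)\succeq\beta\xi_0kI,
\]
so the output SNR tends to $\beta((\xi_1-\xi_0)a+\xi_0k)$. Letting $\xi_0\to0$ and then $\xi_1\to1$ gives $\SNR_G(\rho)\ge S^*$. Lemma \ref{lem:ach} completes the proof.

\section{Proof of Lemma \ref{lem:red}}
\label{app:red}

Replacing every $\Pi_i$ by $I-\Pi_i$ in (\ref{eq:defect}) shows that $\Delta_n$ is the same for $p$ and $1-p$. We may thus assume $p<\frac12$. Choose $k$ so that $a=pk$ satisfies $a\ge6$ and $k-2a\ge4$. If $p$ is rational, also make $a$ an integer. Write $a=h+2+b$, with $h$ an integer and $0\le b<1$. The construction uses only the integers $k$ and $h$.

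A \emph{system} $\mathcal S$ is a finite list of equations $\Pi_{v_1}+\dots+\Pi_{v_k}=aI$, in which variables and equations may be repeated. The \emph{residual} of an equation is its left side minus its right side. Let $\delta_n(\mathcal S)$ be the minimum, over $n\times n$ projections, of the mean squared norm of the residuals. We pass from the graph to a system, then to a system with small overlaps, and finally to a network.

\subsection{Two Facts About Projections}

\emph{Rounding.} For projections $\Pi,\Pi'$ we have $\|\Pi\Pi'\|^2=\nt{\Pi\Pi'}$, and there is a projection $\Pi''$ with
\begin{equation}
\label{eq:round}
\Pi\Pi''=0,\qquad\|\Pi''-\Pi'\|\le4\|\Pi\Pi'\|.
\end{equation}
This is standard; compare \cite[Lemma 2.9]{harris}. Indeed, $Y=(I-\Pi)\Pi'(I-\Pi)$ satisfies $\|Y-\Pi'\|\le2\|\Pi\Pi'\|$. Rounding the eigenvalues of $Y$ gives a projection $\Pi''$ orthogonal to $\Pi$. It is a nearest projection to $Y$, so $\|\Pi''-Y\|\le\|\Pi'-Y\|$.

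\emph{Five projections.} There are $L\times L$ projections $E_1,\dots,E_5$ with
\begin{equation}
\label{eq:five}
\|E_1+\dots+E_5-(2+b)I\|\to0\qquad(L\to\infty).
\end{equation}
Exact results of this kind are in \cite{fillmore,krs}, and we use their familiar $2\times2$ device. Let $\xi_t$ be the fractional part of $tb$. For $1\le t<L$, place $\diag(1+\xi_t,1-\xi_t)$ on the coordinates $t,t+1$. This block is the sum of the projections onto the two vectors $(\sqrt{1+\xi_t},\pm\sqrt{1-\xi_t})$. The blocks with odd $t$ are disjoint and define $E_1,E_2$, and those with even $t$ define $E_3,E_4$. Let $E_5$ be diagonal, with entries $b-\xi_t+\xi_{t-1}\in\{0,1\}$. The sum is diagonal and bounded, and every diagonal entry other than the first and the last equals $2+b$.

\subsection{From a Graph to a System}

Discard isolated vertices. Introduce variables $(u,j)$ for the vertices and $(e,j)$ for the edges, where $j=1,2,3$. To each edge $e=uv$ attach five triples:
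\[
\{(u,1),(u,2),(u,3)\},\quad\{(v,1),(v,2),(v,3)\},\quad\{(u,j),(v,j),(e,j)\}\quad(j=1,2,3).
\]
Introduce seven more projections $O,Z,E_1,\dots,E_5$. For each edge and each of its triples, with projections $\Pi_1,\Pi_2,\Pi_3$, the system $\mathcal S_1$ contains the two equations
\begin{align}
hO+(k-h-5)Z+E_1+\dots+E_5&=aI,\label{eq:A}\\
\Pi_1+\Pi_2+\Pi_3+(h-1)O+(k-h-7)Z+E_1+\dots+E_5&=aI.\label{eq:B}
\end{align}
Each has $k$ terms, counted with multiplicity. The coefficients are positive, since $h\ge4$ and $k-h-5\ge a+1$.

Suppose that $\omega(\mathcal G)=0$, and take projections $P_{u,j}$ along a minimizing sequence. By (\ref{eq:round}), for every edge $e=uv$ and every $j$ there is a projection $P_{e,j}$ with $\|P_{u,j}+P_{v,j}+P_{e,j}-I\|\to0$. Set $O=I$ and $Z=0$, and let the projections in (\ref{eq:five}) act on a second tensor factor. All residuals tend to zero, so $\inf_n\delta_n(\mathcal S_1)=0$. If $\omega_1(\mathcal G)=0$ and $b=0$, the same assignment is exact in dimension one, with $(E_1,\dots,E_5)=(1,1,0,0,0)$.

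Conversely, consider any $n\times n$ assignment. Let $\Xi$ and $\Xi'$ be the residuals of (\ref{eq:A}) and (\ref{eq:B}). Multiply (\ref{eq:A}) by $Z$ and take the trace. Products of two projections have nonnegative trace, so
\[
(a+1)\|Z\|^2\le a\|Z\|^2+\|Z\|\|\Xi\|,
\]
and thus $\|Z\|\le\|\Xi\|$. Multiplying instead by $O'=I-O$ gives
\[
a\|O'\|^2-\|O'\|\|\Xi\|\le k\|O'\|\|Z\|+5\|O'\|^2,
\]
and thus $\|O'\|\le(k+1)\|\Xi\|$. Subtracting (\ref{eq:A}) from (\ref{eq:B}), we find that the error of the triple satisfies
\begin{equation}
\label{eq:eta}
\eta:=\|\Pi_1+\Pi_2+\Pi_3-I\|\le\|\Xi'\|+(k+4)\|\Xi\|.
\end{equation}
Put $Y=\Pi_1+\Pi_2+\Pi_3$. Since $\eta\le2$,
\begin{equation}
\label{eq:orth}
\sum_{i\ne j}\nt{\Pi_i\Pi_j}=\nt{Y^2-Y}\le\eta^2+\eta\le3\eta.
\end{equation}

For the triple of a vertex $u$, keep the first projection, replace the second by means of (\ref{eq:round}), and replace the third by the complement of these two. This gives projections $P_{u,j}$ that sum to $I$, each within $C\sqrt\eta$ of the original one. Applying (\ref{eq:orth}) also to the three remaining triples of an edge $uv$, we see that $\sum_j\nt{P_{u,j}P_{v,j}}$ is at most $C$ times the sum of $\sqrt\eta$ over the five triples of the edge. Averaging over the edges, and using (\ref{eq:eta}) and Jensen's inequality, we conclude that
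\begin{equation}
\label{eq:s1}
\omega_n(\mathcal G)\le C\delta_n(\mathcal S_1)^{1/4}.
\end{equation}

\subsection{Reducing the Overlaps}

We build a system $\mathcal S_2$ by replacing each equation of $\mathcal S_1$, with variables $v_1,\dots,v_k$, as follows.
\begin{itemize}
\item Introduce new variables $\hat v_1,\dots,\hat v_k$ and the equation on them.
\item For each $i$, take a $k\times k$ array with a new variable in every cell except $(1,1)$. Add its $k$ row equations, reading cell $(1,1)$ as $v_i$, and its $k$ column equations, reading that cell as $\hat v_i$.
\end{itemize}
Finally, if an old variable occurs $m$ times, add fewer than $m$ equations, each on that variable and $k-1$ new ones, so that its number of occurrences becomes a power of two.

Every equation of $\mathcal S_2$ has $k$ distinct variables, and two equations share at most one variable. Each new variable occurs once or twice, so every number of occurrences is a power of two. Also $|\mathcal S_2|\le(1+2k^2+k)|\mathcal S_1|$.

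Any assignment for $\mathcal S_1$ extends to $\mathcal S_2$ so that every new residual equals an old one. To do so, give $\hat v_i$ the value of $v_i$, and fill the $i$th array as a Latin square on the values of $v_1,\dots,v_k$, with $v_i$ in cell $(1,1)$. Fill each padding equation by copying an old equation that contains its old variable.

Conversely, for any assignment for $\mathcal S_2$, the difference $\Pi_{v_i}-\Pi_{\hat v_i}$ is the sum of the row residuals of the $i$th array minus the sum of its column residuals. Each old residual is therefore a signed sum of $1+2k^2$ new residuals, and different old equations use disjoint sets of them. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:s2}
\delta_n(\mathcal S_1)\le C\delta_n(\mathcal S_2).
\end{equation}

\subsection{From a System to a Network}

The source has one coordinate for each equation of $\mathcal S_2$, so $d=|\mathcal S_2|$. A variable $v$ that occurs in $m_v$ equations receives a set $\mathcal I_v$ of $m_v$ sensors. Their directions are the rows of a Sylvester--Hadamard matrix of order $m_v$, divided by $\sqrt{m_v}$ and placed on the coordinates of those equations. They form an orthonormal basis of that coordinate subspace. Each coordinate belongs to $k$ variables, so $\sum_iw_iw_i^T=kI$, and the network is balanced.

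Given $n\times n$ projections $\Pi_i$ for the sensors, put
\[
P_v=\sum_{i\in\mathcal I_v}w_iw_i^T\otimes\Pi_i,\qquad Y_v=\frac1{m_v}\sum_{i\in\mathcal I_v}\Pi_i.
\]
View $P_v$ as a $d\times d$ array of $n\times n$ blocks. Its diagonal block at each equation containing $v$ is $Y_v$. By orthonormality, the squared norms of all its blocks add up to $\sum_{i\in\mathcal I_v}\|\Pi_i\|^2$. Those of its off-diagonal blocks therefore add up to
\[
\sum_{i\in\mathcal I_v}\|\Pi_i\|^2-m_v\|Y_v\|^2=\sum_{i\in\mathcal I_v}\|\Pi_i-Y_v\|^2.
\]
Two equations share at most one variable, so different $P_v$ occupy different off-diagonal positions. With $e$ ranging over the equations, we obtain
\begin{equation}
\label{eq:pyth}
d\,\Big\|\sum_iw_iw_i^T\otimes\Pi_i-aI\Big\|^2=\sum_e\Big\|\sum_{v\in e}Y_v-aI\Big\|^2+\sum_v\sum_{i\in\mathcal I_v}\|\Pi_i-Y_v\|^2.
\end{equation}

Giving all sensors in $\mathcal I_v$ the projection of the variable $v$ shows that $\Delta_n\le\delta_n(\mathcal S_2)$. Together with the assignments constructed above, this proves claims 1 and 3.

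For claim 2, take sensor projections that attain $\Delta_n$. Assign to $v$ a projection $\Pi_v$ that is closest to $Y_v$ among the $\Pi_i$, $i\in\mathcal I_v$. Then $m_v\|\Pi_v-Y_v\|^2\le\sum_{i\in\mathcal I_v}\|\Pi_i-Y_v\|^2$, and (\ref{eq:pyth}) gives
\[
\sum_e\Big\|\sum_{v\in e}\Pi_v-aI\Big\|^2\le(k+1)\sum_e\bigg[\Big\|\sum_{v\in e}Y_v-aI\Big\|^2+\sum_{v\in e}\|\Pi_v-Y_v\|^2\bigg]\le(k+1)\,d\,\Delta_n.
\]
Thus $\delta_n(\mathcal S_2)\le(k+1)\Delta_n$. Combining this with (\ref{eq:s1}) and (\ref{eq:s2}) proves claim 2.

\begin{thebibliography}{99}

\bibitem{zahedi} A. Zahedi, J. \O stergaard, S. H. Jensen, P. A. Naylor, and S. Bech, ``Source coding in networks with covariance distortion constraints,'' \emph{IEEE Trans. Signal Process.}, vol. 64, 2016; arXiv:1504.01090.

\bibitem{ceo} T. Berger, Z. Zhang, and H. Viswanathan, ``The CEO problem,'' \emph{IEEE Trans. Inf. Theory}, vol. 42, 1996.

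\bibitem{oohama} Y. Oohama, ``Rate-distortion theory for Gaussian multiterminal source coding systems with several side informations at the decoder,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.

\bibitem{ptr} V. Prabhakaran, D. Tse, and K. Ramchandran, ``Rate region of the quadratic Gaussian CEO problem,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2004.

\bibitem{zhh} J. Zhang, R. Heusdens, and R. C. Hendriks, ``Rate-distributed spatial filtering based noise reduction in wireless acoustic sensor networks,'' arXiv:1712.07941.

\bibitem{zy1} Y. Zhou and W. Yu, ``Optimized backhaul compression for uplink cloud radio access network,'' arXiv:1304.7509.

\bibitem{zy2} Y. Zhou and W. Yu, ``Fronthaul compression and transmit beamforming optimization for multi-antenna uplink C-RAN,'' arXiv:1604.05001.

\bibitem{krg} A. Kipnis, S. Rini, and A. J. Goldsmith, ``Compress-and-estimate and the Shannon risk,'' arXiv:1602.02201.

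\bibitem{md} T. Murayama and P. Davis, ``Rate distortion codes in sensor networks: A system-level analysis,'' in \emph{Advances in Neural Information Processing Systems}, 2005.

\bibitem{mip} Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen, ``$\mathrm{MIP}^*=\mathrm{RE}$,'' arXiv:2001.04383.

\bibitem{cm} E. Culf and K. Mastel, ``RE-completeness of entangled constraint satisfaction problems,'' arXiv:2410.21223.

\bibitem{harris} S. J. Harris, ``Approximate quantum 3-colorings of graphs and the quantum Max 3-Cut problem,'' arXiv:2412.19405.

\bibitem{gnc} ``The uncomputability of Gaussian network capacity,'' arXiv:2612.51166.

\bibitem{gsv} D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.

\bibitem{lehec} J. Lehec, ``Representation formula for the entropy and functional inequalities,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol. 49, 2013.

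\bibitem{petrank} E. Petrank, ``The hardness of approximation: Gap location,'' \emph{Comput. Complexity}, vol. 4, 1994.

\bibitem{tsirelson} B. S. Tsirelson, ``Quantum analogues of the Bell inequalities. The case of two spatially separated domains,'' \emph{J. Soviet Math.}, vol. 36, 1987.

\bibitem{sfrl} C. T. Li and A. El Gamal, ``Strong functional representation lemma and applications to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.

\bibitem{fillmore} P. A. Fillmore, ``On sums of projections,'' \emph{J. Funct. Anal.}, vol. 4, 1969.

\bibitem{krs} S. A. Kruglyak, V. I. Rabanovich, and Yu. S. Samoilenko, ``On sums of projections,'' \emph{Funct. Anal. Appl.}, vol. 36, 2002.

\end{thebibliography}

\end{document}
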